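# Exact meta Bayesian optimization with an unknown Gaussian process prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Bayesian optimization are stated for an algorithm that knows the prior. When the prior is learned from $N$ training functions, one expects to pay for the estimation error. We show that sampling-based algorithms can avoid this cost. Given any algorithm that uses a Gaussian process prior only through posterior draws, we build from fully observed training functions a run that *coincides* with the known-prior run, except on a detectable event of exponentially small probability. The required $N$ does not depend on the domain, the mean or the kernel.

For $T$ steps of Thompson sampling we determine this requirement sharply. If $N=\frac{4}{\pi^2}T^2(1+z/\sqrt T)$, the smallest worst-case total variation error of any method tends to $\Phi(-z/\sqrt3)$, where $\Phi$ is the normal distribution function. If $N\gg T^2$, it is $\exp(-(1+o(1))N/2T)$. Our construction attains both limits. With only $N=O(T)$, it attains the known-prior information-gain bound on simple regret.

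## 1 Introduction

Bayesian optimization (BO) searches for the maximizer of an expensive function by letting a prior, usually a Gaussian process (GP), decide where to evaluate next. If the function is drawn from that prior, rules such as GP-UCB and Thompson sampling have small regret [2, 3].

The prior is rarely known. Wang, Kim and Kaelbling [1] asked whether these guarantees survive when all we have is a collection of earlier functions from the same GP. They assumed no form for the mean or the kernel, and used Wishart theory to construct unbiased estimators of the posterior. Their analysis suggests something surprising: the number of training functions should depend on the number of evaluations, and not on the size of the domain.

The obstacle is adaptivity. The distribution theory in [1] treats the evaluated inputs as fixed, but an optimizer chooses them by looking at the estimates. On a large domain it finds the inputs where the training data are least typical. Sec. 5 shows that, for any $N\ge3$, this can make Thompson sampling with the estimated prior ignore an informative observation.

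In this paper we produce posterior draws without committing to an estimate of the prior. We keep an unbiased estimate of the posterior mean whose error is itself a centered posterior draw, multiplied by a known number. That error supplies part of the randomness that a draw should have anyway. Each draw is split off so that the rest of the training data is independent of it. The optimizer can then use the draw in any way without biasing later steps.

Our contributions are (1) a sampler that reproduces the known-prior run of any sampling-based algorithm, on any domain, with exponentially small failure probability; (2) a lower bound against all methods, which shows that for Thompson sampling the sampler has the optimal threshold, transition curve and error exponent; and (3) regret bounds whose training requirement is free of the domain size. In particular, Bayesian guarantees for Thompson sampling with a known GP prior carry over to an unknown one, with the same constants.

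## 2 Background and related work

**Meta BO** with an empirical mean and covariance appears in [4] and was analyzed in [1], for finite domains and for known basis functions. The bounds there decrease to a multiple of the noise level. HyperBO [5] extends the approach to richer models, with near-zero regret bounds of a similar kind. Lin et al. [6] prove that the empirical GP converges weakly as $N\to\infty$. These results do not recover the known-prior algorithm at finite $N$.

**Bandits with a learned prior** have been studied with a known covariance [7], and with an unknown covariance at a cost polynomial in the dimension [8, 9]. The closest general result is due to Simchowitz et al. [10]. They show that the reward of Thompson sampling changes by $\tilde O(T^2\varepsilon)$ when the prior is wrong by $\varepsilon$ in total variation. For a nondegenerate GP on at least $N$ inputs, the empirical prior has $\varepsilon=1$. Our error is exponentially small in $N$, even on infinite domains.

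**Conditional simulation** in geostatistics contains the one-draw version of our idea. Gradual deformation [11] and random mixing [12] combine unconditional realizations with weights of unit norm, which preserves the covariance. Random mixing also chooses the weights to match the data. Spending a fresh batch of order $t$ training functions on the $t$-th draw would already give a budget of order $T^2$, although we have not seen this noted for BO. Our sampler reuses one batch for all adaptively chosen calls. This reuse gives both the optimal result for Thompson sampling and the linear budget of Sec. 4.3. We handle noise by perturbing observations, as in the ensemble Kalman filter [13].

**Splitting and amplifying Gaussian samples** supply our other tools. Dividing a Gaussian estimate into independent parts is known as data fission [14, 15], and rotations for an unknown covariance are studied in [16]. Tracking a Gaussian matrix under adaptive measurements follows the conditioning technique of [17]. Our lower bound draws on the comparison of linear normal experiments [18], and on the verifier who knows the true distribution in sample amplification [19].

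## 3 Problem formulation and notations

Let $\mathfrak X$ be a compact metric space, possibly finite. Let $f_1,\dots,f_N,f$ be independent draws from an unknown $GP(\mu,k)$ with continuous sample paths. We have access to the training functions $f_1,\dots,f_N$. The new function $f$ is seen only through
$$y_t=f(x_t)+\epsilon_t,\qquad \epsilon_t\sim\mathcal N(0,\sigma^2),$$
with independent noise and known $\sigma\ge0$. Write $D_t=[(x_\tau,y_\tau)]_{\tau\le t}$, and let $GP(\mu_t,k_t)$ be the true posterior given $D_t$.

**Noisy tables.** In the finite setting of [1], the training values also carry noise, and its variance is unknown. This is our noiseless model for $\tilde f=f+\epsilon$, whose kernel is $k+\sigma^2I$, provided a repeated query is answered with the stored value. Our results then concern the posterior of $\tilde f$. On unevaluated inputs its covariance is $k_t+\sigma^2I$, the matrix estimated in [1].

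**Sampling policies.** A sampling policy is a randomized program that makes two kinds of calls, each chosen using all previous answers.

- Query$(x)$ returns an observation of $f$ at $x$.
- Draw$(\lambda)$, after $t$ queries, returns a fresh function from $GP(\lambda\mu_t,k_t)$.

Thus Draw$(1)$ is a posterior sample and Draw$(0)$ is a centered one. The policy has *budget* $(T,n,\Lambda)$ if it makes at most $T$ queries and $n$ draws, and the values $\lambda^2$ sum to at most $\Lambda$. The *ideal run* is the run in which draws use the true prior.

Thompson sampling (TS) repeatedly calls Draw$(1)$ and queries the maximizer of the result. Its budget is $(T,T,T)$. The class also contains batch TS, and any acquisition function computed by Monte Carlo from fresh posterior sample paths.

**Evaluation criteria.** A *meta algorithm* is any randomized rule that chooses $x_t$ from $f_1,\dots,f_N$ and $D_{t-1}$. The minimax error in reproducing TS is
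$$\Delta_\sigma(N,T)=\sup_{\mathfrak X}\ \inf_{\mathcal A}\ \sup_{\mu,k}\ \mathrm{TV}\big(\text{law of }D_T\text{ under }\mathcal A,\ \text{law of }D_T\text{ under ideal TS}\big).$$
We also use the cumulative regret $\mathrm{Reg}_T=\sum_{t\le T}(\max f-f(x_t))$ and the simple regret $R_T=\max f-f(\hat x)$ of a recommendation $\hat x$. As in [1], probabilities include the randomness of the training functions.

**Notation.** We write $k(x)=k(x,x)$ and $[n]=\{1,\dots,n\}$. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$. The symbol $\chi^2_a/\chi^2_b$ denotes a ratio of independent chi-squared variables. Ties are broken by a fixed measurable rule.

## 4 Exact meta BO and its theoretical guarantees

Alg. 1 answers the calls of a sampling policy without knowing $\mu$ or $k$. Its state is a function $h$, a number $q$, and a pool of functions $r=(r_1,\dots,r_m)$. The policy sees only the returned values. We call the result the *meta run*. After an abort, the run may continue in any way.

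> **Algorithm 1: posterior draws from training functions**
>
> **Initialize.** Take an orthogonal $N\times N$ matrix $O$ with last row $N^{-1/2}(1,\dots,1)$. Set $h=\frac1N\sum_jf_j$, $q=1/N$, $m=N-1$, and $r_i=\sum_jO_{ij}f_j$ for $i\in[m]$.
>
> **Draw$(\lambda)$.**
> 1. If $\lambda^2q\ge1$, abort. Otherwise let $s=\sqrt{1-\lambda^2q}$.
> 2. Set $g=\lambda h+sr_m$.
> 3. Update $h\leftarrow h-(\lambda q/s)r_m$, and then $q\leftarrow q/s^2$.
> 4. Remove $r_m$ from the pool and return $g$.
>
> **Query$(x)$.**
> 1. Evaluate the new function at $x$ to get $y$.
> 2. Generate independent $\eta_0,\dots,\eta_m\sim\mathcal N(0,\sigma^2)$. Set $u_0=h(x)+\sqrt q\,\eta_0$, $u=(r_i(x)+\eta_i)_{i\in[m]}$ and $d=y-u_0$.
> 3. If $u=0$, replace $d$ and $u$ by independent $\mathcal N(0,1+q)$ and $\mathcal N(0,I_m)$ variables.
> 4. Update $r\leftarrow Or$, where $O=O(u)$ is orthogonal with last row $u/|u|$.
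> 5. Update $h\leftarrow h+(d/|u|)r_m$ and $q\leftarrow q+d^2/|u|^2$.
> 6. Remove $r_m$ from the pool and return $y$.

On $M$ inputs, each call takes $O(NM)$ time if $O$ is a Householder reflection. When $\sigma=0$, no draws have been made and step 3 is not used, $h$ and $\frac1m\sum_ir_ir_i^{\top}$ are the estimators $\hat\mu_t$ and $\hat k_t$ of [1]. **All proofs are in the appendix.**

### 4.1 Any sampling policy

Let $\mathcal G$ be the $\sigma$-field generated by the policy's random seed, the answers so far, and the pairs $(d,u)$ used so far. It includes the whole of every drawn function, and it determines $q$, $m$ and the next call.

**Lemma 1.** *Suppose the sampler has not aborted and $t$ queries have been made. Given $\mathcal G$, the functions $f,h,r_1,\dots,r_m$ are independent, and*
$$f\sim GP(\mu_t,k_t),\qquad h\sim GP(\mu_t,qk_t),\qquad r_i\sim GP(0,k_t).$$
*If the next call is a draw that does not abort, its answer has law $GP(\lambda\mu_t,k_t)$ given $\mathcal G$. If it is a query, it multiplies $1+q$ by $1+\kappa$, where $\kappa\sim\chi^2_1/\chi^2_m$ given $\mathcal G$.*

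The whole effect of not knowing the prior is thus carried by the scalar $q$, whose transition law does not involve the prior.

**Theorem 2.** *Let a sampling policy have budget $(T,n,\Lambda)$ with $\Lambda>0$, and let $N>n+T$. For every domain and prior, the meta run can be coupled with an ideal run on the same $f$ so that all calls and answers agree until the sampler aborts. For every $\gamma\in(0,1)$,*
$$\Pr[\text{abort}]\le\sqrt e\;\gamma^{-T/2}\,(1+1/\Lambda)^{-\frac{(1-\gamma)(N-n-T)-1}{2}}.\tag{1}$$
*In particular, the two runs are identical with probability at least $1-\delta$ if*
$$N\ge n+T+2+(\Lambda+1)\big(2T+4\log\tfrac2\delta\big).\tag{2}$$

The policy needs no continuity or stability property.

### 4.2 The number of training functions for Thompson sampling

Let $p(N,T)$ be the probability that Alg. 1 aborts during $T$ rounds of TS. By Lemma 1 it is the same for all priors, and by Thm. 2, $\Delta_\sigma(N,T)\le p(N,T)$. Our main result shows that no method does asymptotically better.

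**Theorem 3.** *Fix $\sigma\ge0$ and let $T\to\infty$.*

*(a) If $N=\frac4{\pi^2}T^2\big(1+\frac{z+o(1)}{\sqrt T}\big)$ for some $z\in\mathbb R$, then*
$$\lim\Delta_\sigma(N,T)=\lim p(N,T)=\Phi(-z/\sqrt3).$$

*(b) If $N/T^2\to\infty$, then $\Delta_\sigma(N,T)$ and $p(N,T)$ both equal*
$$\exp\Big(-(1+o(1))\frac N{2T}\Big).$$

*(c) Uniformly in $\delta\in(0,1/4]$, the least $N$ with $\Delta_\sigma(N,T)\le\delta$ is of order $T(T+\log\frac1\delta)$.*

*The lower bounds hold on finite domains, even if the mean is known.*

Since $\Delta_\sigma$ is nonincreasing in $N$, part (a) gives a sharp threshold. From $N$ training functions one can reproduce TS for $(1-\varepsilon)\frac\pi2\sqrt N$ steps with vanishing error. At $(1+\varepsilon)\frac\pi2\sqrt N$ steps, every method has worst-case error tending to one.

To see where $\pi$ comes from, note that a query adds about $1/N$ to $q$ and a draw adds about $q^2$. The equation $q'=1/N+q^2$ has the solution $N^{-1/2}\tan(t/\sqrt N)$, which blows up at $t=\frac\pi2\sqrt N$. The lower bound shows that, past this time, a weighted sum of the inputs chosen by TS reveals more about the kernel than the data contain.

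### 4.3 Regret bounds

**Corollary 4.** *Let $N\ge3(T+3)^2$ and $\delta=\exp(-N/(8T+8))$. For TS, the probability of any event determined by $(f,D_T)$ differs by at most $\delta$ between the meta run and the ideal run. Moreover,*
$$\big|\mathbb E\,\mathrm{Reg}_T^{\rm meta}-\mathbb E\,\mathrm{Reg}_T^{\rm ideal}\big|\le T\sqrt{\delta\;\mathbb E(\max f-\min f)^2}.$$

Expected and high-probability bounds for TS, such as those of [3, 20, 21], therefore hold with an unknown prior, up to these exponentially small terms.

If the goal is only the usual bound on simple regret, a linear number of training functions is enough. Consider the following policy. In each of $T$ rounds it queries the maximizer of Draw$(0)$. At the end it recommends the maximizer $\hat x$ of Draw$(1)$.

**Theorem 5.** *Let $|\mathfrak X|=M$, $\sigma>0$ and $k(x)\le\bar k$ for all $x$. Define*
$$\rho_T=\max_{\boldsymbol x\in\mathfrak X^T}\tfrac12\log\det(I+\sigma^{-2}k(\boldsymbol x,\boldsymbol x)),\qquad \Gamma_T=\frac{2\bar k\rho_T}{T\log(1+\bar k\sigma^{-2})}.$$
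*If $N\ge6T+3+8\log\frac2\delta$, the meta run of this policy aborts with probability at most $\delta$, and*
$$\mathbb E[R_T\,\mathbf 1_{\text{no abort}}]\le\sqrt{(1+2\log M)\,\Gamma_T}.$$
*For noisy tables with unknown $\sigma$, the same holds with right side $2\sqrt{(1+2\log M)(\Gamma_T+\sigma^2)}$.*

The first bound is the known-prior information-gain bound, with no term for learning the prior. The second has the form sought in [1, Thm. 2], with the same order of $N$, and it accounts for adaptively chosen inputs. A factor growing with $M$, which is absent there, cannot be avoided: if the function values are independent and $T$ is fixed, every method has regret of order $\sqrt{\log M}$.

## 5 Examples

**Plugging in the estimated prior.** Let $\mathfrak X=\{\pm1\}\times[L]$, $\sigma=0$ and $f(s,j)=sZ+\xi_j$, with $Z,\xi_1,\dots,\xi_L$ independent standard normals. The best choice of $s$ is the sign of $Z$.

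**Proposition 6.** *In its second round, ideal TS chooses the best $s$ with probability $2/3$. For any fixed $N\ge3$, TS with the sample mean and covariance as its prior does so with probability tending to $1/2$ as $L\to\infty$.*

So no domain-free training size makes the plug-in method accurate, even for two rounds. Alg. 1 gives $2/3$ up to an error $e^{-\Omega(N)}$, for every $L$.

**Small domains.** The quadratic order in Thm. 3 does not require a huge domain or a large variance.

**Proposition 7.** *Let $\sigma=0$ and $N=o(T^2)$. There are domains of size $O(T^{7/2})$ on which every meta algorithm is at total variation distance $1-o(1)$ from ideal TS for some prior with $\max_xk(x)\le2$.*

## 6 Conclusion

Finitely many functions from an unknown GP can replace the GP itself in any sampling-based BO algorithm, however large the domain. For $T$ steps of Thompson sampling the number needed is $(4/\pi^2+o(1))T^2$. For the standard simple regret bound, $O(T)$ functions suffice.

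## A Discussions

### A.1 Connections to empirical Bayes

Empirical Bayes tries to make the estimated prior close to the true one. With $N$ fixed and the domain growing, this is impossible in total variation. Thm. 2 avoids the problem because one run uses only a small part of the prior. Its exactness refers to the joint randomness of the training functions and the new function. We do not claim that the run has the ideal law conditionally on a particular training set.

### A.2 Caveats

**Assumptions.** The proofs use Gaussianity and fully observed training functions. Missing entries are not covered.

**What cannot be reproduced.** Take two inputs with means $(\pm\varepsilon,0)$. For fixed $N$, noisy data cannot identify the sign as $\varepsilon\to0$. With $k=I$, the first choice of GP-UCB reveals the sign, so closed-form acquisition rules admit no analogue of Thm. 2. With $k=0$, the first choice of TS reveals it. This is why, for noisy tables, we reproduce the posterior of $\tilde f$ and not that of $f$.

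**Scope of the lower bound.** Thm. 3 concerns reproducing the behavior of TS. It does not say that $T^2$ training functions are needed to match its regret.

## B Proofs for Section 4.1

We use two facts. Jointly Gaussian processes with zero cross-covariance are independent. A fixed orthogonal matrix applied to i.i.d. centered GPs preserves their joint law. Both follow from the finite-dimensional case, since the law of a continuous process is determined by its finite-dimensional marginals. When we condition on $\mathcal G$, all $\mathcal G$-measurable quantities are constants.

**Proof of Lemma 1.** We use induction on the number of calls. Initially, the functions $\sum_jO_{ij}(f_j-\mu)$ are i.i.d. $GP(0,k)$. The last is $\sqrt N(h-\mu)$. The others are the $r_i$, because the other rows of $O$ sum to zero.

*Draw.* Given $\mathcal G$, the functions $g=\lambda h+sr_m$ and $h'=h-(\lambda q/s)r_m$ are jointly Gaussian, with means $\lambda\mu_t$ and $\mu_t$. Their covariances are
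$$(\lambda^2q+s^2)k_t=k_t\qquad\text{and}\qquad (q+\lambda^2q^2/s^2)k_t=(q/s^2)k_t.$$
Their cross-covariance is $(\lambda q-\lambda q)k_t=0$. Hence $g,f,h',r_1,\dots,r_{m-1}$ are independent given $\mathcal G$, and adding $g$ to $\mathcal G$ leaves the law of the others unchanged.

*Query.* Let $V=k_t(x)+\sigma^2$, and suppose first that $V>0$. Then $u\ne0$ almost surely. Put $\psi=k_t(\cdot,x)/V$, so that
$$\mu_{t+1}=\mu_t+(y-\mu_t(x))\psi,\qquad k_{t+1}=k_t-V\psi\psi^\top.$$
Given $\mathcal G$, the pairs $(f,y)$, $(h,u_0)$ and $(r_i,u_i)$ are independent and Gaussian. Regressing each function on its scalar gives
$$f=\mu_{t+1}+f^\circ,\qquad h=\mu_t+(u_0-\mu_t(x))\psi+\sqrt q\,r^\circ_0,\qquad r_i=u_i\psi+r^\circ_i.$$
Here $f^\circ,r_0^\circ,\dots,r_m^\circ$ are i.i.d. $GP(0,k_{t+1})$ and independent of $(y,u_0,u)$.

Condition also on $(y,u_0,u)$, which gives the new $\mathcal G$ and fixes $O$. Write $r^\circ=(r^\circ_1,\dots,r^\circ_m)$. Since $Ou=(0,\dots,0,|u|)$, we have $(Or)_i=(Or^\circ)_i$ for $i<m$, and
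$$h+\frac d{|u|}(Or)_m=\mu_{t+1}+\sqrt q\,r_0^\circ+\frac d{|u|}(Or^\circ)_m.$$
By rotation invariance, the new state has the claimed law, with $q$ replaced by $q+d^2/|u|^2$.

Given the old $\mathcal G$, the variables $d\sim\mathcal N(0,(1+q)V)$ and $u\sim\mathcal N(0,VI_m)$ are independent. So $\kappa=d^2/((1+q)|u|^2)$ has law $\chi_1^2/\chi^2_m$.

If $V=0$, the posterior does not change and $u=0$ almost surely. Step 3 supplies $(d,u)$ independent of all the functions, and the same argument applies with $\psi=0$. ∎

**Proof of Theorem 2.** Before each call, $m\ge m_*:=N-n-T\ge1$, so the pool is never empty when needed.

*Coupling.* Define a hybrid run that follows Alg. 1 until it aborts, and from that call on answers with the true prior and fresh randomness. The decision to abort is $\mathcal G$-measurable. So by Lemma 1, at every stage of the hybrid run, $f$ and the next answer have their ideal conditional laws given $\mathcal G$. These laws depend only on the seed and the previous answers. By the tower property they are also the conditional laws given just those. Therefore the hybrid run, jointly with $f$, has the law of the ideal run.

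*Abort probability.* Write $q=\alpha/\beta$, starting from $(\alpha,\beta)=(1/N,1)$, with the updates
$$\text{draw: }\ \beta\leftarrow\beta-\lambda^2\alpha,\qquad\qquad\text{query: }\ \alpha\leftarrow\alpha+(\alpha+\beta)\kappa.\tag{3}$$
The sampler aborts exactly when a draw would make $\beta\le0$. Until then $0<\beta\le1$ and $\alpha$ is nondecreasing. Hence $1+\alpha\le(1+1/N)\Pi$, where $\Pi$ is the product of the factors $1+\kappa$ so far. At an abort we have $1-\Lambda\alpha\le0$, and so
$$\Pi\ge\frac{1+1/\Lambda}{1+1/N}.$$

Let $\ell=((1-\gamma)m_*-1)/2$. We may assume $\ell\ge0$, since otherwise (1) is trivial. Log-convexity of the gamma function gives $\sqrt{x-1/2}\le\Gamma(x+1/2)/\Gamma(x)\le\sqrt x$ for $x>1/2$. As $1/(1+\kappa)\sim\mathrm{Beta}(m/2,1/2)$,
$$\mathbb E[(1+\kappa)^\ell\mid\mathcal G]=\frac{\Gamma(\frac m2-\ell)\,\Gamma(\frac{m+1}2)}{\Gamma(\frac m2)\,\Gamma(\frac{m+1}2-\ell)}\le\sqrt{\frac m{m-1-2\ell}}\le\gamma^{-1/2}.$$
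There are at most $T$ queries, so the final value of $\Pi$ satisfies $\mathbb E\,\Pi^\ell\le\gamma^{-T/2}$. Markov's inequality and $(1+1/N)^\ell\le\sqrt e$ give (1).

Taking $\gamma=1/2$ and using $\log(1+1/\Lambda)\ge1/(\Lambda+1)$ gives
$$\Pr[\text{abort}]\le2^{T/2+1}\exp\Big(-\frac{N-n-T-2}{4(\Lambda+1)}\Big).\tag{4}$$
Under (2), this is at most $\delta$. ∎

## C Proofs for Section 4.2

**Lemma 8.** *In the regime of Thm. 3(a), $\limsup p(N,T)\le\Phi(-z/\sqrt3)$.*

*Proof.* A round of TS is a draw followed by a query, and $m=N-2t$ at the $t$-th query. By (3),
$$\beta_t=\beta_{t-1}-\alpha_{t-1},\qquad\alpha_t=\alpha_{t-1}+\kappa_t\beta_{t-1}.$$
Continue this recursion with fresh variables after an abort. By Lemma 1, the $\kappa_t\sim\chi^2_1/\chi^2_{N-2t}$ are then independent. There is no abort if $\beta_1,\dots,\beta_T>0$.

Put $\omega=N^{-1/2}$ and $e_t=N\kappa_t$. Uniformly in $t\le T$,
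$$\mathbb Ee_t=1+O(1/T),\qquad \mathrm{Var}\,e_t=2+O(1/T),\qquad\mathbb Ee_t^4=O(1).$$
In round $t$, the vector $(\beta,\alpha/\omega)$ is multiplied by the invertible matrix $\begin{pmatrix}1&-\omega\\ \omega e_t&1\end{pmatrix}$. The cross product and inner product of $(\cos\phi,\sin\phi)$ with its image are
$$\omega(\sin^2\phi+e_t\cos^2\phi)\ge0\qquad\text{and}\qquad1+\omega(e_t-1)\sin\phi\cos\phi.$$
We can therefore choose the polar angles $\phi_t$ with $\phi_0=\arctan\omega$ and increments in $[0,\pi]$. If $\phi_T<\pi/2$, there is no abort.

By Markov's inequality, $\omega(1+e_t)\le1$ for all $t\le T$ with probability $1-O(1/T)$. On this event the two products above give
$$\phi_t-\phi_{t-1}=\omega\big(1+(e_t-1)\cos^2\phi_{t-1}\big)+O\big(\omega^2(1+e_t)^2\big).$$
Summing, we get uniformly in $t\le T$
$$\phi_t=\omega t+\omega\sum_{j\le t}(e_j-\mathbb Ee_j)\cos^2\phi_{j-1}+O_P(1/T).$$

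The sum is a martingale, and by Doob's inequality its maximum absolute value is $O_P(\sqrt T)$. Since $\omega T\to\pi/2$, it follows that $\max_t|\phi_t-\pi t/2T|\to0$ in probability. By orthogonality of martingale increments and bounded convergence, replacing $\cos^2\phi_{j-1}$ by $\cos^2(\pi j/2T)$ changes the sum at $t=T$ by $o_P(\sqrt T)$.

The new sum has independent terms and variance $(2\cdot\frac38+o(1))T$. Also $\omega T=\frac\pi2\big(1-\frac{z+o(1)}{2\sqrt T}\big)$. Lyapunov's central limit theorem yields
$$\sqrt T\big(\tfrac2\pi\phi_T-1\big)\Rightarrow\mathcal N(-z/2,\ 3/4).$$
Hence $\Pr[\phi_T\ge\pi/2]\to\Phi(-z/\sqrt3)$. ∎

**Lemma 9.** *Let $c\in\mathbb R^T$ be a unit vector whose tail sums $C_j=\sum_{t>j}c_t$, $j\in[T]$, are not all zero. Let $w\sim\mathcal N(0,I_T)$ and $v_0(w)=(C_jw_j)_{j\in[T]}$. There is a variable $\nu$ which, given $w$, is centered Gaussian with variance at most one, such that for all $S>0$*
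$$\Delta_\sigma(N,T)\ge\Pr\big[|v_0(w)|+\nu>\sqrt S\big]-\Pr\big[1+\chi^2_{N+T}\ge S\big].$$

*Proof.* **The priors.** Fix integers $D,K\ge1$ and a matrix $B\in\mathbb R^{D\times T}$. Let $\theta=(w,u)$, where $u=Bw+\xi$ and $\xi\sim\mathcal N(0,I_D)$ is independent of $w$. Set $a_j=K^{T+1-j}$ for $j\le T$ and $a_j=1$ for $j>T$. On the grid $\mathfrak X=(K^{-1}\mathbb Z\cap[-K,K])^{T+D}$, define
$$f(x)=\sum_{j=1}^{T+D}a_j\big(x_j\theta_j-x_j^2/2\big).$$
This is a GP whose mean does not depend on $B$. Its maximizer is the grid point nearest to $\theta$. We draw the entries of $B$ independently from $\mathcal N(0,1)$.

**The test.** Write the $t$-th query as $(w^t,u^t)\in\mathbb R^T\times\mathbb R^D$. Let $X$ and $Y$ be the matrices with rows $w^t$ and $u^t$, and let $A=\mathrm{diag}(a_1,\dots,a_T)$. After subtracting the known mean, the vector of observations is
$$\bar y=XAw+Yu+\epsilon.$$
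From $D_T$ we compute
$$\hat w=A^{-1}X^{-1}\bar y,\qquad v=\sum_tc_tw^t,\qquad U=\sum_tc_tu^t.$$
Let $e(w)=v_0(w)/|v_0(w)|$, or any unit vector if $v_0(w)=0$. Almost surely $e$ is continuous at $w$. For $\gamma>0$, let $E_B$ be the event that

1. $X$ is invertible and $\|X^{-1}\|(1+\|Y\|)\le\sqrt K$;
2. $\langle e(\hat w),v\rangle>\sqrt S$;
3. $|U-Bv|^2<(1+\gamma)D$.

For each $B$, this event is determined by $D_T$. For any algorithm, condition 1 implies
$$|\hat w-w|\le K^{-1/2}(|u|+|\epsilon|).\tag{5}$$

**The test under ideal TS.** Fix $B$. Write $\epsilon=\sigma\eta$, so that $\zeta=(w,\xi,\eta)$ is a standard Gaussian vector. Then $\bar y_t=\langle l_t,\zeta\rangle$, where
$$l_t=(Aw^t+B^\top u^t,\ u^t,\ \sigma\mathbf e_t)$$
and $\mathbf e_t$ is the $t$-th coordinate vector. Let $P_t$ be the orthogonal projection onto the span of $l_1,\dots,l_t$. The posterior draw of $\zeta$ in round $t+1$ can be realized as $P_t\zeta+(I-P_t)\zeta'_{t+1}$, with $\zeta'_{t+1}$ a fresh standard Gaussian vector. Use the same $\zeta,\zeta'_1,\dots,\zeta'_T$ for every $K$.

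We claim that almost surely, as $K\to\infty$, $P_t$ converges to the projection onto the first $t$ coordinates, and the queries converge to
$$w^t=(w_1,\dots,w_{t-1},w'_{t,t},\dots,w'_{t,T}),\qquad u^t=Bw^t+\xi'_t.\tag{6}$$
Here the primed variables are coordinates of $\zeta'_t$.

We argue by induction. The claim for $P_{t-1}$ gives (6) in round $t$, because the rounding error vanishes. Let $X_t$ and $A_t$ be the leading $t\times t$ blocks of $X$ and $A$. The limit of $X_t$ is almost surely invertible: its last diagonal entry is a Gaussian independent of the other entries, and its cofactor is nonzero by induction. The matrix with rows $l_1,\dots,l_t$ equals $[X_tA_t,\,0]+O(a_{t+1})$. Multiplying on the left by $A_t^{-1}X_t^{-1}$ gives $[I_t,\,0]+O(1/K)$, which proves the claim for $P_t$.

Thus condition 1 holds for all large $K$, and $\hat w\to w$ by (5). In the limit (6),
$$U-Bv=\sum_tc_t\xi'_t\sim\mathcal N(0,I_D),\qquad v_j=C_jw_j+\sum_{t\le j}c_tw'_{t,j}.$$
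The last sums are independent of each other and of $w$, with variances at most one. So $\langle e(w),v\rangle=|v_0(w)|+\nu$, with $\nu$ as in the statement. Fatou's lemma, with $B$ also averaged, gives
$$\liminf_{K\to\infty}\Pr\nolimits_{\rm TS}[E_B]\ge\Pr[|v_0(w)|+\nu>\sqrt S]-\Pr[\chi^2_D\ge(1+\gamma)D].\tag{7}$$

**The test under a meta algorithm.** Let $\mathcal H$ be generated by the parameters $(w_{(i)},u_{(i)})$ of the $N$ training functions, by $\theta$ and $\epsilon$, and by the algorithm's seed. Then $D_T$, and hence conditions 1 and 2, are $\mathcal H$-measurable. By Bayesian linear regression, the rows of $B$ given $\mathcal H$ are independent Gaussians with covariance $G^{-1}$, where
$$G=I+ww^\top+\sum_{i=1}^Nw_{(i)}w_{(i)}^\top.$$
So, given $\mathcal H$, the vector $U-Bv$ is Gaussian with covariance $(v^\top G^{-1}v)I_D$.

Put $\hat e=e(\hat w)$ and $S'=S/(1+2\gamma)$. Suppose condition 2 holds and $\hat e^\top G\hat e\le S'$. By Cauchy–Schwarz,
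$$v^\top G^{-1}v\ge\frac{\langle\hat e,v\rangle^2}{\hat e^\top G\hat e}\ge1+2\gamma.$$
Shifting a centered Gaussian vector cannot increase the probability of a centered ball (Anderson's inequality). In this case, therefore, condition 3 has conditional probability at most $\Pr[\chi^2_D<\frac{1+\gamma}{1+2\gamma}D]$.

It remains to bound the probability that condition 1 holds and $\hat e^\top G\hat e>S'$. This requires some $w''$ within the distance (5) of $w$ to satisfy $e(w'')^\top Ge(w'')>S'$. That event does not involve the algorithm. By continuity, the limit superior of its probability as $K\to\infty$ is at most $\Pr[e(w)^\top Ge(w)\ge S']$. Finally,
$$e(w)^\top Ge(w)\le1+|w|^2+\sum_i\langle e(w),w_{(i)}\rangle^2,$$
and the right side has the law of $1+\chi^2_{N+T}$. Hence
$$\limsup_{K\to\infty}\ \sup_{\mathcal A}\Pr\nolimits_{\mathcal A}[E_B]\le\Pr[1+\chi^2_{N+T}\ge S']+\Pr\Big[\chi^2_D<\tfrac{1+\gamma}{1+2\gamma}D\Big].\tag{8}$$

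For each algorithm, the worst total variation distance over $B$ is at least $\Pr_{\rm TS}[E_B]-\Pr_{\mathcal A}[E_B]$. Subtract (8) from (7), let $D\to\infty$, and then let $\gamma\to0$. ∎

**Proof of Theorem 3.** Since $\Delta_\sigma\le p$, it suffices to bound $p$ from above and $\Delta_\sigma$ from below.

(a) Lemma 8 is the upper bound. For the lower bound, put $b_j=\cos(\pi j/2T)$ and $c_t=(b_{t-1}-b_t)/\sqrt J$, where
$$J=\sum_{t=1}^T(b_{t-1}-b_t)^2=2T\sin^2\frac\pi{4T}=\frac{\pi^2}{8T}\big(1+O(T^{-2})\big).$$
Then $|v_0|^2=J^{-1}\sum_jb_j^2w_j^2$, with $\sum_jb_j^2=T/2+O(1)$ and $\sum_jb_j^4=3T/8+O(1)$. By the central limit theorem,
$$\sqrt T\Big(\frac{\pi^2|v_0|^2}{4T^2}-1\Big)\Rightarrow\mathcal N(0,3).$$
Take $S=N+T^{5/4}$. Chebyshev's inequality gives $\Pr[1+\chi^2_{N+T}\ge S]\to0$. Both $S-N$ and $(|v_0|+\nu)^2-|v_0|^2$ are $o_P(T^{3/2})$, and $|v_0|+\nu>0$ with probability tending to one. Lemma 9 gives $\liminf\Delta_\sigma\ge\Phi(-z/\sqrt3)$.

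(b) With $n=\Lambda=T$, inequality (1) gives $\log p\le-(1-\gamma+o(1))N/2T$ for each fixed $\gamma\in(0,1)$.

For the lower bound, take $c=(0,1,\dots,1)/\sqrt{T-1}$ and $S=(1+\gamma)N$. Then $|v_0|\ge\sqrt{T-1}\,|w_1|$, and $\nu\ge0$ with conditional probability at least $1/2$. For $N\ge T^2/3$ and large $T$, Lemma 9 and a Chernoff bound give
$$\Delta_\sigma(N,T)\ge\Phi\Big(-\sqrt{\tfrac{(1+\gamma)N}{T-1}}\Big)-e^{-c_\gamma N}=\exp\Big(-(1+\gamma+o(1))\frac N{2T}\Big),\tag{9}$$
where $c_\gamma>0$ and the $o(1)$ is uniform in such $N$. Let $\gamma\to0$ in both bounds.

(c) Sufficiency follows from (2). By (a) and monotonicity, $\Delta_\sigma(N,T)\le1/4$ forces $N\ge T^2/3$ for large $T$. Then (9) with $\gamma=1/2$ shows that $\Delta_\sigma(N,T)\le\delta$ also forces $N\ge T\log(1/\delta)$. ∎

## D Proofs for Section 4.3

**Proof of Corollary 4.** With $n=\Lambda=T$, the logarithm of the bound (4) is
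$$(T/2+1)\log2+\frac12-\frac N{4T+4}.$$
For $N\ge3(T+3)^2$, this is at most $-N/(8T+8)$. The first claim now follows from the coupling. Under the coupling, the two regrets agree unless there is an abort, and both lie in $[0,T(\max f-\min f)]$. Cauchy–Schwarz gives the second claim. ∎

**Proof of Theorem 5.** The policy has budget $(T,T+1,1)$, so (2) bounds the abort probability. Since $R_T\ge0$, it remains to bound $\mathbb ER_T$ in the ideal run. We adapt the usual posterior sampling argument [3, 20].

Let $g_t$ be the centered draw in round $t$, and let $g$ be the final draw. Let $W_t$ be the expected maximum of a $GP(0,k_t)$ function, for the realized $k_t$. Because $k_{t-1}-k_t$ is positive semidefinite, Jensen's inequality gives $W_t\le W_{t-1}$. Given the first $T$ rounds, $f$ and $g$ are i.i.d. Therefore
$$\mathbb ER_T=\mathbb E[g(\hat x)-\mu_T(\hat x)]\le\mathbb EW_T\le\frac1T\sum_{t=1}^T\mathbb EW_{t-1}=\frac1T\sum_{t=1}^T\mathbb E\,g_t(x_t).$$

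Let $Z_t=\max_x\big(g_t(x)/\sqrt{k_{t-1}(x)}\big)_+$, with $0/0=0$. A union bound gives $\Pr[Z_t^2>a]\le\frac M2e^{-a/2}$, so $\mathbb EZ_t^2\le1+2\log M$. By Cauchy–Schwarz,
$$\mathbb ER_T\le\Big((1+2\log M)\cdot\frac1T\,\mathbb E\sum_tk_{t-1}(x_t)\Big)^{1/2}.\tag{10}$$
By [2, Lemma 5.3], $\frac12\sum_t\log(1+\sigma^{-2}k_{t-1}(x_t))\le\rho_T$ for every sequence of inputs. By concavity, $a\le\bar k\log(1+\sigma^{-2}a)/\log(1+\sigma^{-2}\bar k)$ for $a\in[0,\bar k]$. Hence $\sum_tk_{t-1}(x_t)\le T\Gamma_T$, which proves the first bound.

For noisy tables, apply Thm. 2 and (10) to $\tilde f$. The coupling extends to $f$, which is independent of the rest of the construction given $\tilde f$. The posterior variance of $\tilde f$ is $k_{t-1}(x_t)+\sigma^2$ at a new input and zero at a repeated one. So
$$\mathbb E[\max\tilde f-\tilde f(\hat x)]\le\sqrt{(1+2\log M)(\Gamma_T+\sigma^2)}.$$
Finally, $\mathbb E\max f\le\mathbb E\max\tilde f$ by Jensen's inequality, and $\mathbb E[\tilde f(\hat x)-f(\hat x)]\le\mathbb E\max\epsilon\le\sigma\sqrt{2\log M}$. ∎

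## E Proofs for Section 5

**Proof of Proposition 6.** The first observation is $y=s_1Z+\xi_{j_1}$. Given the first query, $Z$ and its posterior draw are standard normals with correlation $1/2$. Their signs agree with probability $\frac12+\frac1\pi\arcsin\frac12=\frac23$.

Let $\mathbf Z,\Xi_j\in\mathbb R^N$ collect the training values of $Z$ and $\xi_j$. Let $P$ be the projection orthogonal to the all-ones vector $\mathbf 1$. A draw from the plug-in prior is $\sum_ia_if_i$ with $a\sim\mathcal N(\mathbf 1/N,P/(N-1))$. The first query has $j_1=\arg\max_j\langle a,\Xi_j\rangle$, and its training values are $u=s_1\mathbf Z+\Xi_{j_1}$. The part of $\Xi_{j_1}$ orthogonal to $a$ is standard Gaussian. So as $L\to\infty$, we have $u/|u|\to a/|a|$ and $|Pu|\to\infty$ in probability.

The second draw has weights
$$a'+\frac{y-\langle a',u\rangle}{|Pu|^2}\,Pu,$$
where $a'$ is an independent copy of $a$. The choice $s_2$ is the sign of the inner product of these weights with $\mathbf Z$. The new function enters this product only through $y\langle Pu,\mathbf Z\rangle/|Pu|^2$, which tends to zero in probability. Given $(u,\mathbf Z)$, the rest is Gaussian with variance
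$$\frac{\mathrm{dist}(\mathbf Z,\mathrm{span}(\mathbf 1,u))^2}{N-1}\ \longrightarrow\ \frac{\mathrm{dist}(\mathbf Z,\mathrm{span}(\mathbf 1,a))^2}{N-1}.$$
The limit is almost surely positive for $N\ge3$. So with probability tending to one, $s_2$ equals a sign that is independent of $f$. ∎

**Proof of Proposition 7.** Let $L=\lceil T^{3/2}\rceil$ and $\mathfrak X=[L]\times(T^{-1}\mathbb Z\cap[-T,T])$. For $b\in\mathbb R^L$, define
$$f(i,u)=w_i+K^{-1}(u\vartheta-u^2/2),\qquad\vartheta=\langle b,w\rangle+\xi,$$
where $(w,\xi)$ is standard Gaussian. Draw $b\sim\mathcal N(0,I_L/L)$. From the queries $(i_t,u_t)$ and observations $y_t$, form
$$v=T^{-1/2}\sum_t(T-t)y_t\mathbf e_{i_t},\qquad U=T^{-1/2}\sum_tu_t.$$
Choose $R\to\infty$ with $R\sqrt{N+L}/T\to0$. Let $E_b$ be the event that $|v|>T/2$ and $|U-\langle b,v\rangle|<R$.

*Meta algorithms.* Define $\mathcal H$ as in Lemma 9. Given $\mathcal H$, the vector $b$ is Gaussian with precision $G=LI+W^\top W$, where $W$ is an $(N+1)\times L$ standard Gaussian matrix. If $|v|>T/2$, then $\langle b,v\rangle$ has conditional standard deviation at least $T/(2\|G\|^{1/2})$. Since $\mathbb E\|W\|\le\sqrt{N+1}+\sqrt L$,
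$$\Pr[E_b]\le2R\,\mathbb E\|G\|^{1/2}/T\to0,$$
uniformly in $K$ and in the algorithm.

*Ideal TS.* Consider an auxiliary process. In each round it redraws $\xi$ and the unvisited coordinates of $w$. It takes $i_t$ to be the best unvisited index, rounds the redrawn $\vartheta$ to get $u_t$, and observes $y_t=w_{i_t}$.

The $y_t$ are i.i.d. standard normals, so $|v|^2/T^2\to1/3$ in probability. Before rounding, the variables $u_t-\sum_{j<t}b_{i_j}y_j$ are martingale differences given $b$, with variance at most $1+|b|^2$. With probability tending to one, all redrawn values of $\vartheta$ lie in $[-T,T]$, so each rounding error is at most $1/T$. Hence $U-\langle b,v\rangle=O_P(1)$, and $E_b$ has probability $1-o(1)$ in the auxiliary process.

Let $Q$ be the $(1-T^{-5/4})$-quantile of the standard normal law. All the $y_t$ are below $Q$ with probability at least $1-T^{-1/4}$. Every round has a redrawn coordinate above $Q$ with probability at least $1-T(1-T^{-5/4})^{L-T}\to1$. On these two events, the best unvisited index is always the best index overall.

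As $K\to\infty$, the $t$-th measurement vector tends to $\mathbf e_{i_t}$. Realize the draws by projections as in Lemma 9. By induction on $t$, ideal TS then converges almost surely to the auxiliary process on these two events. So for $K$ large enough, $\Pr_{\rm TS}[E_b]=1-o(1)$.

Since $\Pr[|b|\le2]\to1$, for each meta algorithm some $b$ with $|b|\le2$ gives total variation distance $1-o(1)$. For all such $b$ and large $K$, we have $k(x)\le(1+\sqrt5\,T/K)^2\le2$. ∎
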